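# No-Regret Learning via Reparameterized Gradient Descent: Spectral Neurons and a Polytope Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative weights algorithm can be run as plain gradient descent by writing each weight as a square. Amid and Warmuth asked how generally a change of parameters can give gradient descent the regret guarantees of mirror descent. We determine the decision sets on which this is possible when the parameterization itself enforces the constraints. A compact convex set admits an analytic parameterization on which online gradient descent stays in a compact set and has sublinear regret *if and only if it is a polytope*. For density matrices, and even for a disc, the regret is therefore linear at every width, depth, initialization and step size. For normalized two-layer models we find the optimal regret per round exactly: with $N$ parameters, it is the error of the best inscribed polytope with $N$ vertices. We also show, without any compactness assumption, that no finite composition of algebraic operations, exponentials, logarithms and their spectral versions simulates matrix multiplicative weights. We also analyze a single spectral neuron using the aligned dynamics of spectral neural networks, in which a primitive of each singular value records the accumulated gradient.

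## 1 Introduction

A recurring aim in learning theory is to understand how much of algorithm design can be delegated to the choice of model. Gradient descent is not invariant under a change of parameters, so a suitable parameterization can make it behave like a different algorithm.

The basic example is prediction with expert advice. If a probability vector is written as the entrywise square of a unit vector, gradient descent attains the regret of multiplicative weights [1], and no inequality constraint is ever enforced. Amid and Warmuth [2] extended the continuous-time equivalence to further mirror maps. They asked for general conditions under which reparameterized gradient descent inherits the worst-case regret of mirror descent.

The general answers so far have been positive. Li, Wang, Lee and Arora [3] used Nash's embedding theorem to show that every mirror flow is the gradient flow of some parameterization, although no formula results. In discrete time, Ghai, Lu and Hazan [4] proved $O(T^{2/3})$ regret for bijective parameterizations compatible with a Hessian metric. Barakat et al. [5] improved this to $O(\sqrt T)$ and exhibited an incompatible parameterization with linear regret. These two works keep the constraints, in the form of a convex parameter domain. They do not say when a parameterization can absorb the constraints, as it does for experts.

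The main undecided case is the set of density matrices, on which matrix multiplicative weights has regret $O(\sqrt{T\log d})$ [6, 7]. The factorization $UU^\top$ fails the commutation condition of [3]. Its rank-one version, Oja's algorithm, has sublinear regret when the gains share their eigenvectors [8], and was recently shown to have linear regret in general [9]. These results concern particular models, and leave open whether another architecture succeeds.

The spectral neural networks of Chu, Dong, Ghosh, Lam and Mukherjee [10] are a natural candidate, since a bounded activation of the singular values parameterizes a matrix ball. That work studies implicit bias for aligned measurements. Its key step is to integrate the dynamics with two primitives built from the activation. The first equals the accumulated gradient and, after normalization, gives an approximate dual certificate. The second gives a balance law. In online learning, we observe, the two primitives measure the earnings of the comparator and of the learner. They also reveal a weakness: the history is stored in the singular values, and the singular vectors can be rotated in much less time than it took to store it.

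In this paper, we prove obstructions for general models with a curved decision set. Theorem 4.1 proves that an analytic model with parameters in a compact set can have sublinear regret only on a polytope. Corollary 4.1 extends this to unbounded softmax logits. Theorem 5.1 computes the best regret per round of a two-layer model with $N$ parameters. On $d\times d$ density matrices, bringing it below $1/2$ takes $N\ge e^{d/8}/2$. Theorem 6.1 shows that, outside polytopes, the parameterizations promised by [3] cannot be built from the usual non-periodic layers. To our knowledge, these are the first obstructions that depend on the decision set alone.

Throughout, the model is fixed as the horizon grows, and regret is the worst case over gain sequences, as in [1, 4]. Randomized learners facing an oblivious adversary, such as that of [11], are outside our scope.

## 2 Online Learning by Reparameterized Models

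### 2.1 Online linear optimization

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with diameter $\Delta>0$ and support function $h(z)=\max_{u\in\mathcal K}\langle z,u\rangle$. Our main example is
$$\mathcal D_d=\{X\in\mathbb R^{d\times d}:X=X^\top\succeq0,\ \operatorname{Tr}X=1\},\qquad d\ge2 .$$

In round $t$ the learner chooses $x_t\in\mathcal K$, sees a gain $\xi_t$ with $\|\xi_t\|\le1$, and earns $\langle\xi_t,x_t\rangle$. Its regret is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\langle\xi_t,u-x_t\rangle,\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$
A gain is the negative gradient of a linear loss, so our lower bounds also apply to online convex optimization.

### 2.2 Reparameterization by a smooth model

A *model* is a $C^\infty$ map $x:\mathcal M\to\mathcal K$, where $\mathcal M\subset\mathbb R^N$ is a smooth submanifold without boundary, such as an open set, a sphere or a torus. It is *analytic* if $\mathcal M$ and $x$ are real analytic. We assume neither injectivity nor surjectivity. Gradients are taken along $\mathcal M$.

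The learner plays $x_t=x(\theta_t)$ and updates
$$\theta_{t+1}=\mathcal R\big(\theta_t,\ \eta\nabla\langle\xi_t,x\rangle(\theta_t)\big).\tag{1}$$
Here $\mathcal R$ is a smooth retraction, so $\mathcal R(\theta,v)=\theta+v+O(\|v\|^2)$. On an open set we take $\theta+v$, and on a sphere we take its normalization. An undefined step counts as leaving every compact set.

We exclude boundaries because we are asking whether the model can enforce the constraints. If projection onto $\mathcal K$ were allowed, the identity map would already have sublinear regret [12].

### 2.3 Training dynamics in continuous time

For a piecewise continuous gain $\xi:[0,\tau]\to\mathbb R^n$ with $\|\xi(t)\|\le1$, the gradient flow and its regret are
$$\dot\theta=\nabla\langle\xi(t),x\rangle(\theta),\qquad \mathrm{reg}(u)=\int_0^\tau\langle\xi(t),u-x(\theta(t))\rangle\,dt.\tag{2}$$

**Lemma 2.1.** *Fix $u$ and a piecewise constant gain $\xi$ on $[0,\tau]$. Let $E\subset\mathcal M$ be a compact set of starting points from which (2) exists on $[0,\tau]$. Run (1) for $T=\lfloor\tau/\eta\rfloor$ rounds with $\xi_t=\xi((t-1)\eta)$. Then $\eta\,\mathrm{Reg}_T(u)\to\mathrm{reg}(u)$ as $\eta\to0$, uniformly on $E$.*

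*Proof.* Work in a compact neighborhood of the trajectories starting in $E$. One step of (1) differs from the flow over time $\eta$ by $O(\eta^2)$. The exceptions are the boundedly many steps containing a jump of $\xi$, where the difference is $O(\eta)$. By the discrete Grönwall inequality, the iterates stay within $O(\eta)$ of the flow. Hence $\eta\,\mathrm{Reg}_T(u)$ is within $O(\eta)$ of a Riemann sum for (2). ∎

## 3 Analysis for Spectral Neurons

Let $\gamma$ be odd and real analytic, with $\gamma'>0$ and $\gamma(r)\to1$ as $r\to\infty$. The spectral neuron of [10] maps $W=\Phi\operatorname{diag}(w)\Psi^\top\in\mathbb R^{d_1\times d_2}$ to
$$\Gamma(W)=\Phi\operatorname{diag}(\gamma(w))\Psi^\top ,$$
where $\Phi$ and $\Psi$ have orthonormal columns. It is a model for the unit ball $\mathcal K$ of the operator norm. We train $W$ directly, starting from $W(0)=0$. Since $D\Gamma(W)$ is self-adjoint [10], the flow for a matrix gain $\Xi$ is $\dot W=D\Gamma(W)[\Xi]$.

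Call the gains *aligned* if $\Xi(t)=\Phi\operatorname{diag}(\xi(t))\Psi^\top$ for fixed $\Phi,\Psi$. For our unfactorized neuron, the primitives of [10] become
$$Q(r)=\int_0^r\frac{ds}{\gamma'(s)},\qquad F(r)=\int_0^r\frac{\gamma(s)}{\gamma'(s)}\,ds .$$

**Lemma 3.1.** *We have $r^2=o(Q(r))$ as $r\to\infty$. Under aligned gains, a flow that starts at a matrix $\Phi\operatorname{diag}(w)\Psi^\top$ keeps this form, and*
$$\frac d{dt}Q(w_j)=\xi_j,\qquad \frac d{dt}\sum_jF(w_j)=\langle\Xi,\Gamma(W)\rangle.\tag{3}$$

*Proof.* For $r>r_0>0$, Cauchy–Schwarz gives $(r-r_0)^2\le(1-\gamma(r_0))Q(r)$. Letting $r\to\infty$ and then $r_0\to\infty$ proves the first claim. In particular, $Q$ is a bijection of $\mathbb R$.

Differentiating the definition of $\Gamma$ in $w$ shows that the flow is solved by $\dot w_j=\gamma'(w_j)\xi_j$. The chain rule gives (3), and the first identity shows that this solution exists for all time. ∎

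These identities give both a regret bound and a way to defeat it.

**Theorem 3.1.** *Let $d_1\ge2$, and run the flow for time $\tau\to\infty$.*

*(i) Under aligned gains, the regret is $o(\tau)$.*

*(ii) For suitable rank-one gains, the regret is at least $(1-o(1))\tau$.*

*Proof.* (i) Put $q_j=\int_0^\tau\xi_j$, so that $|q_j|\le\tau$. The best comparator earns $\sum_j|q_j|$. By (3), the learner earns
$$\sum_jF(Q^{-1}(q_j))=\sum_j\int_0^{|q_j|}\gamma(Q^{-1}(s))\,ds .$$
The difference is at most $\min\{d_1,d_2\}\int_0^\tau\big(1-\gamma(Q^{-1}(s))\big)\,ds=o(\tau)$.

(ii) Let $E_\phi=(\cos\phi\,e_1+\sin\phi\,e_2)e_1^\top$. Differentiating $\Gamma(rE_\phi)=\gamma(r)E_\phi$ in $\phi$ gives
$$D\Gamma(rE_\phi)[E'_\phi]=\frac{\gamma(r)}rE'_\phi .$$
Choose $r$ with $\tau=2Q(r)+\pi r^2/\gamma(r)$, and use three phases.

1. Play $E_0$ for time $Q(r)$. The parameter reaches $rE_0$, and the learner earns $F(r)$.
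2. Play $E'_{\phi(t)}$, where $\dot\phi=\gamma(r)/r^2$, until $\phi=\pi$. The parameter follows $rE_{\phi(t)}$ to $-rE_0$, and the learner earns $0$.
3. Play $E_0$ for time $Q(r)$. The parameter returns to $0$, and the learner earns $-F(r)$.

In total the learner earns nothing. The comparator $E_0$ earns $2Q(r)-2r^2/\gamma(r)$, which is $(1-o(1))\tau$ by Lemma 3.1. ∎

The adversary combines aligned phases, which can be integrated exactly, with rotations between them. Sections 4 and 5 use a similar combination for other models, and Section 6 has an analogue of the estimate $r^2=o(Q(r))$.

## 4 Analysis for General Models

A general model has no singular vectors. Near a curved part of the boundary of $\mathcal K$, however, a normal gain can serve as the aligned phase and a tangential gain as the rotation. Call $u\in\mathcal K$ a *farthest point* if it maximizes $\|\cdot-p\|$ over $\mathcal K$ for some $p\in\mathbb R^n$.

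**Lemma 4.1.** *Let $u$ be a farthest point and let $\theta\in\mathcal M$. Unless both $x(\theta)=u$ and $Dx(\theta)=0$, some piecewise constant gain gives $\mathrm{reg}(u)>0$ for the flow started at $\theta$. This holds for any smooth Riemannian metric on $\mathcal M$.*

*Proof.* If $x(\theta)\ne u$, play the unit vector in the direction $u-x(\theta)$ for a short time. Now suppose that $x(\theta)=u$ and $Dx(\theta)\neq0$.

Put $\rho=\|u-p\|$ and $z=(u-p)/\rho$. Expanding $\|x-p\|^2\le\rho^2$ gives
$$g:=\langle z,u-x\rangle\ \ge\ \frac{\|x-u\|^2}{2\rho}\qquad\text{on }\mathcal M.\tag{4}$$
Choose a unit vector $a$ such that $f:=\langle a,x-u\rangle$ has gradient $v\ne0$ at $\theta$. Take coordinates $y$ centered at $\theta$ in which the metric at the origin is the identity. Since $g$ attains its minimum $0$ at $\theta$, there is a symmetric matrix $B$ with
$$g=\tfrac12\langle y,By\rangle+O(\|y\|^3),\qquad \nabla g=By+O(\|y\|^2),$$
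$$f=\langle v,y\rangle+O(\|y\|^2),\qquad \nabla f=v+O(\|y\|).$$
By (4), $g\ge f^2/(2\rho)$. Evaluating this along $y=tv$ as $t\to0$ gives
$$\langle v,Bv\rangle\ge\|v\|^4/\rho>0.\tag{5}$$

Fix $s>0$, let $\varepsilon\to0$, and use three phases.

First play $a$ for time $\varepsilon$. The flow is $\dot y=\nabla f$, and regret accrues at rate $-f$. This phase ends at $\varepsilon v+O(\varepsilon^2)$ and contributes
$$-\tfrac12\varepsilon^2\|v\|^2+O(\varepsilon^3).$$

Next play $-z$ for time $s$. The flow is $\dot y=\nabla g$, so $y(t)=\varepsilon e^{tB}v+O(\varepsilon^2)$, and regret accrues at rate $-g$. The contribution is
$$-\frac{\varepsilon^2}2\int_0^s\langle e^{tB}v,Be^{tB}v\rangle\,dt+O(\varepsilon^3)=-\frac{\varepsilon^2}4\big(\|e^{sB}v\|^2-\|v\|^2\big)+O(\varepsilon^3).$$

Finally play $-a$ for time $\varepsilon$. Now $y(t)=\varepsilon e^{sB}v-tv+O(\varepsilon^2)$, and regret accrues at rate $f$. The contribution is
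$$\varepsilon^2\big(\langle v,e^{sB}v\rangle-\tfrac12\|v\|^2\big)+O(\varepsilon^3).$$

Altogether $\mathrm{reg}(u)=\varepsilon^2\chi(s)+O(\varepsilon^3)$, where
$$\chi(s)=\langle v,e^{sB}v\rangle-\|v\|^2-\tfrac14\big(\|e^{sB}v\|^2-\|v\|^2\big).$$
We have $\chi(0)=0$, and $\chi'(0)=\tfrac12\langle v,Bv\rangle>0$ by (5). Choose $s$ with $\chi(s)>0$, and then take $\varepsilon$ small. ∎

A learner can thus be safe against a farthest point only where its whole Jacobian vanishes. We next show that there are too few such places. For compact $C\subset\mathcal M$, define the compact set
$$S=\{x(\theta):\theta\in C,\ Dx(\theta)=0\}.$$

**Lemma 4.2.** *Some farthest point of $\mathcal K$ lies outside $S$ in each of the following cases.*

*(a) The model is analytic and $\mathcal K$ is not a polytope.*

*(b) The set of extreme points of $\mathcal K$ contains a nonconstant continuous curve.*

*Proof.* We first show that $\operatorname{conv}S\ne\mathcal K$.

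In case (a), Łojasiewicz's inequality [13] states that near any point $\theta$, an analytic function satisfies $|f-f(\theta)|^\nu\le b\|\nabla f\|$ for some $\nu,b>0$. Applied to the coordinates of $x$, it shows that $x$ is locally constant on $\{Dx=0\}$. By compactness $S$ is finite, so $\operatorname{conv}S\ne\mathcal K$.

In case (b), if $\operatorname{conv}S=\mathcal K$, then $S$ contains every extreme point. Some coordinate of $x$ then has an interval of critical values, which contradicts Sard's theorem.

If $S$ is empty, any farthest point will do. Otherwise, choose $y\in\mathcal K$ and $w$ with $\langle w,y\rangle>\max_{s\in S}\langle w,s\rangle$. For large $\lambda$ and all $s\in S$,
$$\|y+\lambda w\|^2-\|s+\lambda w\|^2=\|y\|^2-\|s\|^2+2\lambda\langle w,y-s\rangle>0 .$$
A point of $\mathcal K$ farthest from $-\lambda w$ is therefore not in $S$. ∎

We can now prove the dichotomy. Part (i) is essentially the reparameterized Hedge bound of [1], and is included for completeness.

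**Theorem 4.1.** *(i) Let $\mathcal K=\operatorname{conv}\{v_1,\dots,v_N\}$. Consider the diagonal model $x(\theta)=\sum_i\theta_i^2v_i$ on the unit sphere, started at $N^{-1/2}\mathbf 1$ with $\eta\le1/(4\Delta)$. For all gains,*
$$\mathrm{Reg}_T\le\frac{\log N}{4\eta}+3\eta\Delta^2T .$$

*(ii) Suppose that $\mathcal K$ is not a polytope. For every analytic model and every compact $C\subset\mathcal M$, there is $c>0$ with the following property. For every $T\ge1$, every $\eta>0$ and every initialization in $C$, some gain sequence either drives the parameters out of $C$ or gives*
$$\mathrm{Reg}_T\ge cT .$$
*In case (b) of Lemma 4.2, which includes $\mathcal D_d$ and the disc, this holds for every smooth model.*

*Proof.* (i) Put $r_{t,i}=\langle\xi_t,v_i-x_t\rangle$, so that $|r_{t,i}|\le\Delta$ and $\sum_i\theta_{t,i}^2r_{t,i}=0$. Before normalization, the new parameter has entries $\theta_{t,i}(1+2\eta r_{t,i})$ and squared norm at most $1+4\eta^2\Delta^2$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$,
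$$\log\theta_{t+1,i}\ge\log\theta_{t,i}+2\eta r_{t,i}-6\eta^2\Delta^2 .$$
Summing over $t$ and using $\theta_{T+1,i}\le1$ proves the bound against each $v_i$, and hence against $\mathcal K$.

(ii) Assume that no gain sequence drives the parameters out of $C$. Fix a farthest point $u\notin S$, as given by Lemma 4.2.

By Lemma 4.1, each $\theta\in C$ has a gain with $\mathrm{reg}(u)>0$. The same gain works on a compact neighborhood of $\theta$, and finitely many such neighborhoods cover $C$. Lemma 2.1 therefore gives constants $\delta,\tau>0$ and $0<\eta_0\le\tau$ such that:

> $(\ast)$ For every step size $\bar\eta\le\eta_0$ and every starting point in $C$, some block of at most $\tau/\bar\eta$ rounds has regret at least $\delta/\bar\eta$ against $u$.

After decreasing $\eta_0$, there is also $L>0$ such that a step from $C$ with $\eta\le\eta_0$ moves $x$ by at most $L\eta\|\xi_t\|$. None of these constants depends on $T$, $\eta$ or the initialization.

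Put $\bar\eta=\min\{\eta,\eta_0\}$ and $c_1=\eta_0\delta/(2\tau)$. We claim that, at step size $\eta$ and from every point of $C$, some block of at most $\tau/\bar\eta$ rounds has regret at least $c_1/\bar\eta$ against $u$. Multiply the gains of the block in $(\ast)$ by $\bar\eta/\eta$, which reproduces its iterates.

- If $\eta\le2\tau$, then $\bar\eta/\eta\ge\eta_0/(2\tau)$, and the claim follows.
- If $\eta>2\tau$, then $\bar\eta=\eta_0$. By $(\ast)$, some round of the block has $\|u-x_t\|\ge\delta/\tau$. At the first such round, play the unit vector in the direction $u-x_t$ instead, and end the block. The earlier rounds contribute at least $-(\tau/\eta_0)(\eta_0/\eta)(\delta/\tau)\ge-\delta/(2\tau)$. The total is at least $\delta/(2\tau)=c_1/\bar\eta$.

If $T\ge\tau/\bar\eta$, concatenate $\lfloor T\bar\eta/\tau\rfloor$ such blocks and fill the remaining rounds with zero gains. Every block uses the same comparator, so $\mathrm{Reg}_T(u)\ge c_1T/(2\tau)$.

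If $T<\tau/\bar\eta$, choose $u'\in\mathcal K$ with $\|u'-x_1\|\ge\Delta/2$, and let $w$ be the unit vector in the direction $u'-x_1$. When $\eta>\eta_0$, playing $w$ once and then zeros gives regret at least $\Delta/2\ge\Delta\eta_0T/(2\tau)$. When $\eta\le\eta_0$, play $\kappa w$ in every round, where $\kappa=\min\{1,\Delta/(4L\tau)\}$. The output moves by at most $L\eta\kappa T\le\Delta/4$ in total, so $\mathrm{Reg}_T(u')\ge\kappa\Delta T/4$. ∎

If $\mathcal M$ is compact and the retraction is defined everywhere, we can take $C=\mathcal M$, and the lower bound is unconditional. This covers deep smooth networks with weights on spheres or Stiefel manifolds. It also covers parameterized quantum circuits, whose angles lie on a torus.

**Remark 4.1.** Decaying steps $\eta_t=\eta t^{-\beta}$ do not help. Play zero gains until round $(1-\varepsilon)T$. Then play the sequence from (ii) for the constant step $\eta_T$, multiplied by $\eta_T/\eta_t$. The iterates are unchanged, and the regret per round changes by at most $(1-(1-\varepsilon)^\beta)\Delta$. This is below $c/2$ for a small fixed $\varepsilon$.

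Softmax logits are a common source of unbounded parameters, and the argument extends to them. Let $p(\omega)$ apply a softmax to each block of $\omega\in\mathbb R^m$, and let $\Pi$ be the corresponding product of closed simplices.

**Corollary 4.1.** *Let $x(\theta,\omega)=G(\theta,p(\omega))$, where $G$ is analytic near $\mathcal M\times\Pi$ and $\omega$ is trained by ordinary gradient steps. Then Theorem 4.1(ii) holds with only $\theta$ required to stay in $C$.*

*Proof.* Let $J(p)$ be block diagonal, with a block $\operatorname{diag}(p^k)-p^k(p^k)^\top$ for each block $p^k$ of $p$. In the variables $(\theta,p)$, the flow of the logits becomes
$$\dot p=J(p)^2\nabla_p\langle\xi,G\rangle .$$
The discrete update multiplies $p$ entrywise by $\exp(\eta J(p)\nabla_p\langle\xi,G\rangle)$ and normalizes each block. Both extend smoothly to $\mathcal M\times\Pi$, and one step agrees with the flow up to $O(\eta^2)$. So the proof of Lemma 2.1 applies.

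Each relatively open face of $\Pi$ is invariant, and the range of $J(p)$ is the tangent space of the face containing $p$. On the product of $\mathcal M$ with that face, the flow is therefore a Riemannian gradient flow, and Lemma 4.1 applies.

Form the set $S$ for the restriction of $G$ to $C$ times each closed face, and take the union over the faces. This union is finite by Łojasiewicz's inequality, so some farthest point lies outside it. The proof of Theorem 4.1(ii) now applies to the compact set $C\times\Pi$. ∎

## 5 The Exact Regret Rate for Two-Layer Models

The constant in Theorem 4.1 depends on the model. It has to, because $\mathcal K$ can be approximated by polytopes. For two-layer models we show that polytope approximation is the best that can be done.

A *two-layer model with $N$ parameters* is a map from the unit sphere of $\mathbb R^N$ into $\mathcal K$ of the form
$$x(\theta)=(\theta^\top A_1\theta,\dots,\theta^\top A_n\theta),$$
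with symmetric matrices $A_a$. Examples are Oja's model $\theta\theta^\top$ and normalized factorizations $UU^\top$ and $UV^\top$, with any width and any pattern of weight sharing. Define
$$\delta_N(\mathcal K)=\min_{c_1,\dots,c_N\in\mathcal K}\ \max_{\|z\|\le1}\Big(h(z)-\max_i\langle z,c_i\rangle\Big).$$
This is the least Hausdorff distance from $\mathcal K$ to an inscribed polytope with at most $N$ vertices.

Write $A(\xi)=\sum_a\xi_aA_a$. The flow (2) is solved by $\theta=w/\|w\|$, where $w(0)=\theta(0)$ and
$$\dot w=2A(\xi)w,\qquad \int_0^\tau\langle\xi,x\rangle\,dt=\tfrac12\log\|w(\tau)\|.\tag{6}$$
Thus $\frac12\log\|w\|$ takes the place of the primitive $F$.

Let $\mathcal G$ be the group generated by the matrices $e^{A(\xi)}$. Each element of $\mathcal G$ is the propagator of (6) for some piecewise constant gain of norm at most one. The next lemma finds rotations in $\mathcal G$ that align each new phase with the sum of the previous ones.

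**Lemma 5.1.** *There are $c_1,\dots,c_N\in\mathcal K$ such that, for each $z$, there are a constant $b$ and orthogonal matrices $k_1,k_2,\ldots\in\mathcal G$ satisfying*
$$\Big\|\big(k_Je^{sA(z)}k_J^\top\big)\cdots\big(k_1e^{sA(z)}k_1^\top\big)\Big\|_{\mathrm{op}}\le\exp\Big(sJ\max_i\langle z,c_i\rangle+sb\sqrt J\Big)$$
*for all $J\ge1$ and $s\ge0$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra generated by the $A_a$. It is closed under transposition, so it is the sum of its skew part $\mathfrak k$ and its symmetric part $\mathfrak p$. We use three standard facts.

- $\mathcal G$ is the connected Lie subgroup with Lie algebra $\mathfrak g$ [14].
- If a real matrix Lie algebra $\mathfrak g$ is closed under transposition, then $[\mathfrak g,\mathfrak g]$ is semisimple [15, Ch. I].
- A connected Lie subgroup of $GL_N(\mathbb R)$ with semisimple Lie algebra is closed [15, Ch. VII].

Taking skew parts in $\mathfrak g=\operatorname{span}\{A_a\}+[\mathfrak g,\mathfrak g]$ gives $\mathfrak k\subset[\mathfrak g,\mathfrak g]$. Let $H$ be the intersection of $O(N)$ with the connected subgroup of $[\mathfrak g,\mathfrak g]$. Then $H\subset\mathcal G$ is compact, has Lie algebra $\mathfrak k$, and preserves $\mathfrak p$ under conjugation.

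We first construct the points $c_i$. Average over the Haar probability measure to obtain
$$\bar A(\xi)=\int_HkA(\xi)k^\top dk\in\mathfrak p .$$
This matrix commutes with $H$, and hence with $\mathfrak k$. For $P\in\mathfrak p$, the matrix $Y=[\bar A(\xi),P]$ lies in $\mathfrak k$, so
$$-\|Y\|^2=\operatorname{Tr}(Y[\bar A(\xi),P])=\operatorname{Tr}([Y,\bar A(\xi)]P)=0 .$$
Thus $\bar A(\xi)$ commutes with all of $\mathfrak p$. In particular, the matrices $\bar A(\xi)$ have a common orthonormal eigenbasis $f_1,\dots,f_N$. The eigenvalues are $\langle\xi,c_i\rangle$, where
$$c_i=\int_Hx(k^\top f_i)\,dk\in\mathcal K .$$

We next choose the rotations. Put $P=A(z)-\bar A(z)$, $b=\|P\|$ and $B_0=0$. Given $B_{j-1}\in\mathfrak p$, let $k_j$ minimize $\operatorname{Tr}(B_{j-1}kPk^\top)$ over $H$. Set $P_j=k_jPk_j^\top$ and $B_j=B_{j-1}+P_j$.

The minimized function has average zero over $H$, so $\operatorname{Tr}(B_{j-1}P_j)\le0$. By induction, $\|B_j\|\le b\sqrt j$.

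As in Hunt's proof of the conjugacy of maximal tori [16], the minimizer also commutes. Indeed, stationarity gives $\operatorname{Tr}(Y[P_j,B_{j-1}])=0$ for all $Y\in\mathfrak k$. Taking $Y=[P_j,B_{j-1}]$ shows that $[P_j,B_{j-1}]=0$.

Since $k_je^{sA(z)}k_j^\top=e^{s(\bar A(z)+P_j)}$, induction now shows that the product in the statement equals $e^{s(J\bar A(z)+B_J)}$. The bound follows. ∎

**Theorem 5.1.** *Let the step size $\eta=\eta_T$ satisfy $\eta_T\to0$ and $T\eta_T\to\infty$.*

*(i) Fix a two-layer model with $N$ parameters and $\varepsilon>0$. For all large $T$, a single gain sequence gives $\mathrm{Reg}_T\ge(\delta_N(\mathcal K)-\varepsilon)T$ from every initialization.*

*(ii) Some diagonal model with $N$ parameters has $\mathrm{Reg}_T\le\delta_N(\mathcal K)T+o(T)$ for all gains.*

*(iii) For density matrices, $\delta_N(\mathcal D_d)\ge1-4\log(2N)/d$.*

*Proof.* (i) Take the points $c_i$ of Lemma 5.1. Choose $z$ with $\|z\|\le1$ and $h(z)-\max_i\langle z,c_i\rangle\ge\delta_N(\mathcal K)$, and choose $u\in\mathcal K$ with $\langle z,u\rangle=h(z)$.

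For $j=1,\dots,J$, play a gain with propagator $k_j^\top$, then $z$ for time $s$, then a gain with propagator $k_j$. The rotations take a total time $t_J$ that does not depend on $s$. By (6) and Lemma 5.1, the learner earns at most $sJ\max_i\langle z,c_i\rangle+sb\sqrt J$. Hence, from every starting point,
$$\mathrm{reg}(u)\ge sJ\delta_N(\mathcal K)-sb\sqrt J-t_J\|u\| .$$
The total duration is $\tau=sJ+t_J$. Taking first $J$ and then $s$ large gives $\mathrm{reg}(u)\ge(\delta_N(\mathcal K)-\varepsilon/2)\tau$.

Now apply Lemma 2.1 with $E$ the whole sphere. Repeat the resulting block $\lfloor T\eta_T/\tau\rfloor$ times, and fill the remaining rounds with zeros. Since $\eta_T\to0$ and $T\eta_T\to\infty$, the claim follows.

(ii) Apply Theorem 4.1(i) to points attaining $\delta_N(\mathcal K)$. Since $\|\sum_t\xi_t\|\le T$, the best point of $\mathcal K$ earns at most $\delta_N(\mathcal K)T$ more than the best of these points.

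(iii) Let $w$ be uniform on the unit sphere of $\mathbb R^d$. The $k$-th moment of $dw_1^2$ is
$$\frac{d^k(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le(2k-1)!! .$$
Comparison with a standard Gaussian gives $\mathbb E\,e^{dw_1^2/4}\le\sqrt2$. By convexity, $\mathbb E\,e^{d\,w^\top cw/4}\le\sqrt2$ for every $c\in\mathcal D_d$. Jensen's inequality then gives, for any $c_1,\dots,c_N\in\mathcal D_d$,
$$\mathbb E\max_iw^\top c_iw\le\frac4d\log(\sqrt2N).$$
Choose $w$ for which the maximum is at most its mean. The matrix $z=ww^\top$ has $\|z\|=h(z)=1$, which proves the bound. ∎

## 6 Connections to Mirror Descent

We now allow the parameters to diverge, or to approach a singularity of the model. Some other restriction is then needed, because [3] provides a smooth model for every mirror flow.

Call a model *tame* if $\mathcal M$ and $x$ are definable in an o-minimal expansion of the real field [17]. By Wilkie's theorem [18], this includes every model given by a finite composition of algebraic operations, $\exp$ and $\log$. It therefore includes softmax, normalization layers and spectral neurons with activations such as $\tanh$.

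A *mirror flow on $\mathcal K$* outputs $\nabla\psi(\int_0^t\xi)$, where $\psi:\mathbb R^n\to\mathbb R$ is convex and $C^2$, and the closure of $\nabla\psi(\mathbb R^n)$ is $\mathcal K$. Matrix multiplicative weights is the case $\psi(Z)=\log\operatorname{Tr}e^Z$ on symmetric matrices. A model *simulates* the mirror flow from $\theta_0$ if, for every piecewise constant gain, the flow (2) from $\theta_0$ exists and has this output.

We need a quantitative form of Sard's theorem, of the kind developed in [19, 20]. Put
$$E_{\rho,\lambda}=\{\theta\in\mathcal M:\|\theta-\theta_0\|\le\rho,\ \|Dx(\theta)\|\le\lambda\}.$$

**Lemma 6.1.** *For a tame model there is an integer $m$ such that, for all $\rho,\lambda>0$, each coordinate of $x$ maps $E_{\rho,\lambda}$ into a union of at most $m$ intervals of length at most $2N\rho\lambda$.*

*Proof.* Let $f$ be a coordinate of $x$. We use definable choice, the $C^1$ monotonicity theorem and uniform finiteness [17]. Definable choice gives maps $\sigma:f(E_{\rho,\lambda})\to E_{\rho,\lambda}$ with $f(\sigma(s))=s$, jointly definable in $(\rho,\lambda,s)$. By the other two results, $f(E_{\rho,\lambda})$ splits into at most $m$ points and open intervals, with $m$ independent of $\rho$ and $\lambda$, such that on each interval $\sigma$ is $C^1$ and has monotone coordinates.

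On such an interval, $\sigma$ has length at most $2N\rho$. Differentiating $f(\sigma(s))=s$ gives $1\le\lambda\|\sigma'(s)\|$. Integrating this inequality bounds the length of the interval by $2N\rho\lambda$. ∎

As in the dual certificate argument of [10], the normalized accumulated gain is nearly normal to $\mathcal K$ at the output. We use this to show that the parameters grow more slowly than $\sqrt t$, which is too slow for a tame model to reach infinitely many exposed points.

**Theorem 6.1.** *Some mirror flow on $\mathcal K$ is simulated by a tame model if and only if $\mathcal K$ is a polytope. In particular, no tame model simulates matrix multiplicative weights.*

*Proof.* If $\mathcal K=\operatorname{conv}\{v_i\}$, then by (6) the diagonal model simulates the mirror flow with $\psi(Z)=\frac14\log\sum_ie^{4\langle Z,v_i\rangle}$.

Conversely, suppose that a tame model simulates the mirror flow of $\psi$. For $\|z\|\le1$, let $\theta(t,z)$ be the parameter at time $t$ under the constant gain $z$.

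We first bound the parameters. The gap $e(t,z)=h(z)-\langle z,\nabla\psi(tz)\rangle$ is nonnegative and continuous, and (2) gives
$$\partial_te=-\|\partial_t\theta\|^2 .$$
For every $Y$, monotonicity of $\nabla\psi$ gives $\langle z,\nabla\psi(tz)\rangle\ge\langle z,\nabla\psi(Y)\rangle-\Delta\|Y\|/t$. Hence $e(t,z)$ decreases to $0$. By Dini's theorem, $\bar e(t):=\max_ze(t,z)\to0$. For $t_0\le t$, Cauchy–Schwarz gives
$$\|\theta(t,z)-\theta_0\|\le\sqrt{t_0\,\bar e(0)}+\sqrt{t\,\bar e(t_0)} .$$
Thus $\rho(t):=1+\sup_z\|\theta(t,z)-\theta_0\|$ satisfies $\delta(t):=\rho(t)/\sqrt t\to0$.

We next find parameters with a small Jacobian. Follow the constant gain by the $a$-th coordinate vector, and differentiate the $a$-th output at the moment of the switch. This gives $\|\nabla x_a(\theta(t,z))\|^2=\partial_a^2\psi(tz)$, and therefore
$$\|Dx(\theta(t,z))\|^2=\operatorname{Tr}\nabla^2\psi(tz).$$

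Let $u$ be an exposed point of $\mathcal K$, so that $u$ is the unique maximizer of $\langle z_0,\cdot\rangle$ for some $z_0$ with $\|z_0\|=\frac12$. Apply the divergence theorem to $\nabla\psi-u$ on the ball with center $tz_0$ and radius $t\delta(t)$. The mean of $\operatorname{Tr}\nabla^2\psi$ over this ball is at most
$$\lambda(t)^2:=\frac{n\Delta}{t\,\delta(t)} .$$
For large $t$, there is therefore $z_t$ with $\|z_t-z_0\|\le\delta(t)$ and $\theta(t,z_t)\in E_{\rho(t),\lambda(t)}$. Since $z_t\to z_0$ and $e(t,z_t)\to0$, every limit point of $x(\theta(t,z_t))$ maximizes $\langle z_0,\cdot\rangle$. Hence $x(\theta(t,z_t))\to u$.

Finally, $\rho(t)^2\lambda(t)^2=n\Delta\,\delta(t)\to0$, so the lengths of the $m$ intervals in Lemma 6.1 tend to zero. These intervals do not depend on $u$. Each coordinate therefore takes at most $m$ values on the exposed points, and there are finitely many exposed points. By Straszewicz's theorem [21, Theorem 18.6], $\mathcal K$ is the closed convex hull of these points, so it is a polytope. ∎

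This gives a regret bound for unbounded models whose output determines its own dynamics. Assume that $\mathcal K$ has nonempty interior, passing to its affine hull if necessary. Call a model *memoryless* from $\theta_0$ if the flow exists for all gains, keeps $x$ in the interior of $\mathcal K$, and satisfies $\dot x=\Sigma(x)\xi$ for a smooth field $\Sigma$ of symmetric positive definite matrices on that interior. Examples are the spectral softmax $e^W/\operatorname{Tr}e^W$ and every diffeomorphism onto the interior whose flow is global.

**Corollary 6.1.** *If $\mathcal K$ is not a polytope, then the flow of every tame memoryless model has worst-case regret $\Omega(\tau)$ over time $\tau$.*

*Proof.* We show that otherwise $\Sigma^{-1}$ is a Hessian, which is the compatibility condition studied in [4, 5]. Let $y$ be a piecewise smooth loop in the interior, based at $x(\theta_0)$. If it is traversed slowly, the gain $\Sigma(y)^{-1}\dot y$ has norm at most one and makes the output follow the loop. The regret against $u$ is
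$$\oint\langle\Sigma(y)^{-1}dy,\,u-y\rangle .$$
This quantity changes sign when the loop is reversed, and it adds up when the loop is repeated. If it is nonzero for some loop and some $u$, the regret is linear.

Otherwise, varying $u$ shows that $\oint\Sigma^{-1}dy=0$ on all loops. There is then a primitive $Q$ with $DQ=\Sigma^{-1}$ and $Q(x(\theta_0))=0$, and as in (3),
$$Q(x(\theta(t)))=\int_0^t\xi .$$
In particular, $Q$ maps onto $\mathbb R^n$. Since $DQ$ is symmetric and positive definite on a convex domain, $Q=\nabla\phi$ for a strictly convex $\phi$, and $Q^{-1}=\nabla\phi^*$ is smooth. The model thus simulates the mirror flow of $\phi^*$, contradicting Theorem 6.1. ∎

## 7 Summary of results and future directions

We have determined when a smooth change of parameters can replace mirror descent as a way of handling constraints. For analytic models whose parameters stay in a compact set, apart from any softmax logits, sublinear regret is attainable exactly on polytopes. Polytopes are also exactly the sets on which a tame model can simulate a mirror flow. For two-layer models, the best regret per round is that of a diagonal network on an optimal inscribed polytope. In the lower bound for one spectral neuron, the primitives of [10] account for the aligned phases and cheap rotations connect them.

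One case remains undecided. A tame model might have parameters that leave every compact set, in a way not covered by Corollary 4.1, while also carrying hidden state. Theorem 6.1 shows that on a non-polytope such a model cannot simulate a mirror flow, but we have not excluded sublinear regret by some other mechanism. It would also be useful to know whether the exponential lower bound of Theorem 5.1 persists at every fixed depth, and how fast the size of a model must grow if it may depend on the horizon.
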